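# How Much Stalling Can Chaos Control Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stalled Predictive Feedback Control alternates $m$ controlled with $n$ uncontrolled steps. Its optimal speed has been computed for a gain tuned to the multiplier of the target orbit. We ask how much stalling is possible if the gain is not tuned. For almost every $C^r$ map, $2\le r<\infty$, and each of its hyperbolic basic sets with one unstable direction, there is a sharp threshold at the unstable Hausdorff dimension $d$. If $n/m<d$, every sufficiently small gain of suitable sign makes many orbits of a suitable period linearly stable. If $n/m\ge d$, the gains that stabilize any orbit of the set have density zero at the origin. For hyperbolic attractors of this kind, the critical fraction of stalled steps is therefore exactly one half. In the plane, we also express the best convergence speed for a random gain through entropy and Lyapunov exponents, and show that the asymptotically optimal fraction is at most one third.

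> **Interrupting chaos control can accelerate it, because the free dynamics contracts along stable directions. The price is accuracy: a long periodic orbit is then stabilized only by an exponentially narrow window of gains. On the other hand, a chaotic system has exponentially many periodic orbits, and in many applications any orbit of the right period will do. We determine when their windows together cover all small gains. For typical hyperbolic attractors with one unstable direction, this happens precisely when control is on for more than half of the time.**

## I. Introduction

Chaos control turns unstable periodic orbits into stable ones [1]. Predictive Feedback Control [2, 3] does so with a single scalar gain and without locating the orbit first, but it converges slowly for large periods. Bick, Kolodziejski, and Timme [4, 5] removed this slowdown by stalling the control for a fraction $\alpha$ of the time. They evaluated the resulting speed by optimizing the gain for each orbit, and observed that the range of successful gains shrinks as $\alpha$ grows.

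For fixed $\alpha>0$, the relative width of this range is exponentially small in the period. Aiming at a given orbit thus requires many digits of a multiplier that is supposed to be unknown. A gain chosen blindly may nevertheless fit *some* orbit. How large can $\alpha$ be before this stops happening, and how fast is the resulting control?

We answer the first question for hyperbolic basic sets with one unstable direction, for almost every map in the sense of Definition II.1. The threshold is $\alpha=d/(1+d)$, where $d$ is the unstable dimension (Theorem V.2). We also find the exponential growth rate of the number of stabilized orbits of prescribed period (Theorem V.1). The second question is answered in the plane (Theorem V.4). All statements concern linear stability.

The proofs need the distribution of multipliers down to the exponential scale of their mean spacing. Transfer operator methods reach exponentially short intervals [6], but with an exponent limited by a spectral estimate. We reach the optimal exponent by a probabilistic argument, while prescribing the period, the sign of the multiplier, and the statistics of the orbit.

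Section II fixes the setting. Section III shows that too much stalling fails for every map. Section IV treats the multipliers of typical maps, and Section V derives the threshold and the speed.

## II. Preliminaries

### A. Stalled Predictive Feedback Control

Fix integers $N,r\ge2$ and a closed ball $B\subset\mathbb R^N$, and let $f\in C^r(B,\mathbb R^N)$. For a period $p$, a gain $\mu\in(-1,1)$, and integers $m,n\ge1$, stalled control [5] is the iteration of
$$h^{(m,n)}_{\mu,p}=(f^p)^n\circ(g_{\mu,p})^m,\qquad g_{\mu,p}=\mathrm{id}+\mu(f^p-\mathrm{id}).$$
Put $\alpha=n/(m+n)$ and $\theta=n/m$. Let $\gamma$ be an orbit of minimal period $p$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $df^p$ along it. We say that $\mu$ *stabilizes* $\gamma$ if
$$\varrho_\gamma(\alpha,\mu)=\max_j|\lambda_j|^\alpha\,|1+\mu(\lambda_j-1)|^{1-\alpha}\tag{1}$$
is less than one. This quantity is the $(m+n)$th root of the spectral radius of $dh^{(m,n)}_{\mu,p}$ at the points of $\gamma$.

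### B. Basic sets

By a *basic set* we always mean an infinite, compact, transitive, locally maximal hyperbolic set $\Lambda\subset\operatorname{int}B$, near which $f$ is a diffeomorphism, with **one-dimensional unstable bundle** $E^u$.

Let $\mathcal P_p$ be the set of its orbits of minimal period $p$. For $\gamma\in\mathcal P_p$, let $\lambda_\gamma$ be the unstable eigenvalue, called the multiplier, let $\ell_\gamma=\ln|\lambda_\gamma|$, and let $\nu_\gamma$ be the uniform measure on $\gamma$. A sign is *admissible for $p$* if it is the sign of the unstable eigenvalue of $df^p$ at some fixed point of $f^p$ in $\Lambda$. A gain $\mu$ is admissible for $p$ if the sign of $-\mu$ is.

Write $\varphi=\ln\|df|_{E^u}\|$. An invariant probability measure $\nu$ has entropy $\operatorname{ent}(\nu)$ and exponent $\chi(\nu)=\int\varphi\,d\nu$. The exponents fill an interval $[\chi_-,\chi_+]\subset(0,\infty)$. Define
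$$H(\chi)=\max_{\chi(\nu)=\chi}\operatorname{ent}(\nu),\qquad d=\max_\chi\frac{H(\chi)}{\chi}.\tag{2}$$
The function $H$ is concave. The number $d\in(0,1]$ is the Hausdorff dimension of $\Lambda$ along unstable manifolds [7], and $d=1$ if and only if $\Lambda$ is an attractor [8].

We use three standard facts. Neighborhoods of measures refer to the weak* topology.

**(F1)** A fine Markov partition gives a finite-to-one coding $\pi:\Sigma\to\Lambda$ by an irreducible subshift of finite type, whose period equals that of $\Lambda$. The basic set and its coding $\pi_f$ persist continuously on a $C^2$ neighborhood of $f$. There, the constants of hyperbolicity and expansivity, and the Hölder constants of $\pi_f$ and $\varphi\circ\pi_f$, are uniform [8, 9].

**(F2)** If $a>\operatorname{ent}(\nu)$, then $\nu$ has a neighborhood $\mathcal V$ such that $\mathcal P_p(\mathcal V)=\{\gamma\in\mathcal P_p:\nu_\gamma\in\mathcal V\}$ has at most $e^{ap}$ elements for large $p$ [10].

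**(F3)** Let $a<\operatorname{ent}(\nu)$, let $\mathcal V$ be a neighborhood of $\nu$, and let $o$ be a word of $\Sigma$. For some arbitrarily large $L$, there are at least $e^{aL}$ words $w$ of length $L$ that begin with $o$, satisfy $w^\infty\in\Sigma$, and have the following property. Whenever a code begins with $w$, the first $L$ points of its orbit have empirical measure in $\mathcal V$. This follows from entropy density of ergodic measures [11] and the Shannon–McMillan–Breiman theorem.

### C. Typical maps

Distances in $\mathbb R^N$ are taken in the maximum norm. Fix a smooth $\beta\ge0$, supported in $[-1,1]^N$, with $\sum_{z\in\mathbb Z^N}\beta(y-z)=1$. For each *level* $k\ge1$, put $\delta=2^{-k}$, $\sigma=\delta^r$, and
$$\psi_k(x)=\sigma\delta\sum_{z\in\mathbb Z^N}\beta(x/\delta-z)\big(A_{k,z}(x/\delta-z)+b_{k,z}\big).\tag{3}$$
The entries of all matrices $A_{k,z}$ and vectors $b_{k,z}$ are independent and uniform on $[-1,1]$. We call them the *coefficients* of the *cell* $z$, whose center is $\delta z$. Since $\|\psi_k\|_{C^j}\le C\sigma\delta^{1-j}$ for $j\le r$, the series $\Psi=\sum_k\psi_k$ converges in $C^r$.

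**Definition II.1.** A property holds for *almost every map* if, for every $f_*\in C^r(B,\mathbb R^N)$, it holds for $f_*+\Psi$ with probability one.

This is the notion underlying prevalence [12]. Such a property holds on a dense set of maps.

By separability, countably many neighborhoods as in (F1) account for all basic sets of all maps. The tails of $\Psi$ are uniformly small. After conditioning on finitely many levels, we may therefore assume that all realizations lie in one such neighborhood. They form a compact convex set $\mathcal K$, over which we identify orbits and measures by continuation. Constants $C,c>0$ are uniform over $\mathcal K$ and independent of period, level, and gain. Let $K\ge2$ be a common Lipschitz constant of the maps in $\mathcal K$.

## III. Stability Windows of Stalled Control

Let $t(\mu)=\ln|1-1/\mu|$, which equals $\ln(1/|\mu|)+O(|\mu|)$.

**Lemma III.1.** *Fix $m,n$, and let $\mu\neq0$ be sufficiently small.*

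1. *If $\mu$ stabilizes $\gamma$, then $\mu\lambda_\gamma<0$ and $|\ell_\gamma-t(\mu)|\le Ce^{-\theta t(\mu)}$.*
2. *If $\mu\lambda_\gamma<0$ and $|\ell_\gamma-t(\mu)|\le\frac12e^{-\theta t(\mu)}$, then $\mu$ stabilizes $\gamma$.*

*Proof.* The moduli of the stable eigenvalues are bounded by a constant less than one, so their terms in (1) are less than one for small $\mu$. With $\lambda_*=1-1/\mu$, the remaining condition is
$$(1-\mu)\,|1-\lambda_\gamma/\lambda_*|<e^{-\theta\ell_\gamma}.$$
This gives the second claim. Since $\ell_\gamma\ge\chi_-$, it also confines $\lambda_\gamma/\lambda_*$ to a compact subset of $(0,\infty)$. Hence $\ell_\gamma=t(\mu)+O(1)$, and substituting this back gives the first claim. ∎

Let $M_\alpha$ be the set of gains that stabilize at least one orbit in $\bigcup_p\mathcal P_p$.

**Proposition III.2.** *For every map, every basic set, and small $\varepsilon>0$,*
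$$\frac{\operatorname{Leb}\big(M_\alpha\cap(-\varepsilon,\varepsilon)\big)}{2\varepsilon}\le\frac{C\varepsilon^{\theta-d}}{\ln(1/\varepsilon)}.$$

*Proof.* We first recall why at most $Ce^{dT}/T$ orbits have $\ell_\gamma\in[T,T+1]$. To each point of such an orbit, attach the Bowen ball of small fixed radius whose length is the period. The potential $-d\varphi$ has pressure zero, so its Gibbs measure gives each ball mass at least $ce^{-dT}$. Balls of equal length are disjoint by expansivity. A point in a ball of length $p$ has $p$th Birkhoff sum $T+O(1)$, which allows only boundedly many $p$. Thus there are at most $Ce^{dT}$ balls, and each orbit supplies at least $T/\chi_+$ of them.

The gains that stabilize $\gamma$ lie in an interval of length $2e^{-\theta\ell_\gamma}/|\lambda_\gamma-1|\le Ce^{-(1+\theta)\ell_\gamma}$. By Lemma III.1, only orbits with $\ell_\gamma\ge\ln(1/\varepsilon)-1$ matter. Summing $Ce^{(d-1-\theta)T}/T$ over the corresponding integers $T$ proves the bound. ∎

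**Remark III.3.** A converse cannot hold for every map. The multipliers of the standard solenoid are $2^p$, so $M_\alpha$ has density zero at the origin for all $\alpha>0$.

The assumption on $E^u$ matters too. Lemma III.1(1) applies to each unstable eigenvalue separately. If $E^u$ had a nontrivial dominated splitting, no sufficiently small gain would stabilize any orbit.

## IV. Multipliers of Typical Chaotic Maps

### A. Moving a single multiplier

Fix a level $k$ and condition on all other levels. Let $f^\circ=f-\psi_k$, and let $\gamma^\circ$ be the position of an orbit $\gamma$ for $f^\circ$. For $Y\subset\mathbb R^N$, let $Z(Y)$ be the set of cells with center within $3\delta$ of $Y$.

**Lemma IV.1.** *Let $\gamma$ have period at most $p$, and let $p^2\delta$ be sufficiently small.*

1. *The number $\ell_\gamma$ depends only on the coefficients of the cells in $Z(\gamma^\circ)$, and varies by at most $Cp\sigma$.*
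2. *For each $x\in\gamma^\circ$, there is a constant vector $v$ in coefficient space, supported on cells of $Z(\gamma^\circ)$ with centers within $6p\delta$ of $x$, such that*
$$\|v\|_\infty\le Cp,\qquad\|v\|_1\le Cp^2,\qquad\sigma/2\le\partial_v\ell_\gamma\le2p\sigma$$
*for all values of the coefficients.*

*Proof.* Vary $f$ in a direction $\psi$, and write $\gamma=(x_i)$ and $M_i=df|_{x_i}$. Then $\dot x_{i+1}=M_i\dot x_i+\psi(x_i)$, so hyperbolicity gives $\max|\dot x_i|\le C\max|\psi(x_i)|$. Let $P_i$ be the projection onto $E^u$ along $E^s$ at $x_i$. Differentiating the simple eigenvalue $\lambda_\gamma$ gives
$$\dot\ell_\gamma=\sum_i\operatorname{tr}(P_iM_i^{-1}\dot M_i)=\sum_i\operatorname{tr}\big(P_iM_i^{-1}d\psi|_{x_i}\big)+O\big(p\max_i|\psi(x_i)|\big).\tag{4}$$
In particular, level $k$ moves each $x_i$ by at most $C\sigma\delta<\delta$. The orbit therefore never meets the support of a cell outside $Z(\gamma^\circ)$. Together with (4), this proves the first claim.

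Let $Y$ consist of the points that can be joined to $x$ within $\gamma^\circ$ by steps of length at most $6\delta$. The set $Z(Y)$ has $O(p)$ cells, all within $6p\delta$ of $x$, and is disjoint from $Z(\gamma^\circ\setminus Y)$. Put $M=df^\circ|_x$. Let $v$ have components $A_z=M$ and $b_z=M(z-x/\delta)$ for $z\in Z(Y)$, and zero otherwise. The norm bounds follow, and the corresponding variation is
$$\psi(y)=\sigma M(y-x)\sum_{z\in Z(Y)}\beta(y/\delta-z).$$
The sum equals one within $2\delta$ of $Y$, and zero within $2\delta$ of $\gamma^\circ\setminus Y$. At the points continuing $Y$ we have $M_i=M+O(p\delta)$. Since $\operatorname{tr}P_i=1$, equation (4) gives $\partial_v\ell_\gamma=\sigma(\#Y+O(p^2\delta))$. ∎

**Lemma IV.2.** *Let $F$ be $C^1$ on $[-1,1]^q$, equipped with uniform probability, and suppose $0<a_1\le\partial_vF\le a_2$. Let $I\subset I'$ be intervals. Let $\Omega$ be the set of points whose coordinates all have modulus at most $1-\|v\|_\infty|I'|/a_1$. Then*
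$$\frac{a_1|I|}{a_2|I'|}\,\mathbb P(\{F\in I'\}\cap\Omega)\le\mathbb P(F\in I)\le\frac{\|v\|_1|I|}{2a_1}.$$

*Proof.* Apply Fubini's theorem along the lines $\omega+sv$. On each line, $\{F\in I\}$ has $s$-length at most $|I|/a_1$. The projection of the cube to $v^\perp$ has volume $2^{q-1}\|v\|_1/\|v\|_2$. This gives the upper bound.

If $\omega\in\Omega$ and $F(\omega)\in I'$, the segment $|s|\le|I'|/a_1$ stays in the cube, and its image under $F$ covers $I'$. On that line, $\{F\in I\}$ has $s$-length at least $|I|/a_2$, while $\{F\in I'\}$ has $s$-length at most $|I'|/a_1$. ∎

Put $\rho=10p\delta$. Condition on all coefficients except those of the cells supporting the vector $v$ attached to $x\in\gamma^\circ$. The two lemmas give
$$\mathbb P(\ell_\gamma\in I\mid\text{all other coefficients})\le Cp^2|I|/\sigma.\tag{5}$$
The coefficients left free do not affect any orbit of period at most $p$ that is farther than $\rho$ from $x$.

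Call a tuple $(\gamma_1,\dots,\gamma_q)$ *resolved* if each $\gamma_i^\circ$ has a point farther than $\rho$ from $\gamma_1^\circ\cup\dots\cup\gamma_{i-1}^\circ$. Applying (5) successively, starting with the last orbit, yields
$$\mathbb P(\ell_{\gamma_i}\in I_i\text{ for all }i)\le\prod_i\big(Cp^2|I_i|/\sigma\big).\tag{6}$$
A fixed tuple of distinct orbits is resolved at all high levels. Hence its logarithmic multipliers have an absolutely continuous joint law. In particular, $\chi_-<\chi_+$ almost surely.

### B. Multipliers do not cluster

**Proposition IV.3.** *Fix nonrandom sets $\Gamma_p\subset\mathcal P_p$. Almost surely, for all large $p$ and all intervals $I$,*
$$\#\{\gamma\in\Gamma_p:\ell_\gamma\in I\}\le e^{C\sqrt p\ln p}\,(1+|I|\,\#\Gamma_p).$$

*Proof.* Use level $k=\lfloor\sqrt p\rfloor$. Two points of $\Lambda$ within $2\rho$ stay within the expansivity constant for $c\sqrt p$ steps. A point of period $p$ is therefore determined by the positions of $O(\sqrt p)$ equally spaced iterates, each known to within $\rho$. So the $\rho$-neighborhood of any $p^2$ points contains at most $b_p=p^{C\sqrt p}$ orbits of period $p$.

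Choosing orbits one after another, we see that any $2b_p$ orbits contain at least $b_p^{\,p}$ resolved $p$-tuples. Let $|I|=1/\#\Gamma_p$. By (6), the expected number of resolved $p$-tuples from $\Gamma_p$ with all $\ell_{\gamma_i}\in I$ is at most $(Cp^2/\sigma)^p$. Thus $I$ receives $2b_p$ or more orbits with probability at most
$$\big(Cp^2/(\sigma b_p)\big)^p\le e^{-p^{3/2}}.$$
Cover $[0,Cp]$ by $e^{O(p)}$ such intervals and apply the Borel–Cantelli lemma. ∎

### C. Building periodic orbits

Choose a word $o$ whose occurrence forces a visit to the interior of a Markov rectangle. By lengthening $o$, arrange that some periodic sequence $y\in\Sigma$ does not contain it. The stable boundary of the partition is forward invariant, and the unstable boundary is backward invariant [8]. Hence a sequence containing $o$ at arbitrarily large positive and negative times is the only code of its point.

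A *loop* is a word $w$ that begins with $o$ and satisfies $w^\infty\in\Sigma$. Loops can be concatenated freely. Let $\ell(w)$ be the logarithm of the modulus of the unstable eigenvalue of $df^{|w|}$ at $\pi(w^\infty)$. The sign of that eigenvalue is the *sign* of $w$. Orienting $E^u$ on each rectangle shows that signs multiply under concatenation.

**Lemma IV.4.** *There is $G$ with the following property. If a sign is admissible for $p$ and $w$ is a loop with $|w|\le p-G$, then there is a loop $u$ such that $wu$ has length $p$ and that sign.*

*Proof.* Loops exist of every large length divisible by the period of $\Lambda$, and this period divides $p-|w|$. If two loops of equal length have opposite signs, start $u$ with the appropriate one.

Otherwise, we claim that each integer $q$ has at most one admissible sign, so that any $u$ of the right length works. Suppose two fixed points $x,x'$ of $f^q$ have opposite signs. Take a fine periodic pseudo-orbit that starts at $\pi(w^\infty)$ and passes through $x$ and $x'$. Insert $q$ extra steps, either at $x$ or at $x'$. The two shadowing points are fixed by the same iterate, with opposite signs by continuity of $E^u$. They are close to $\pi(w^\infty)$, which has a unique code, so all their codes begin with $o$. These codes are then unique and periodic. They give two loops of equal length and opposite signs, a contradiction. ∎

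Repeating a few fixed loops adjusts $\ell$ to any polynomial accuracy.

**Lemma IV.5.** *Let $c_-,c_1,\dots,c_D,c_+$ be loops coding distinct orbits. Almost surely there is $C_*$ such that, for all positive integers $Q,\bar q$, the sums*
$$\sum_iq_i\ell(c_i),\qquad q_i\in\mathbb Z,\quad q_i\ge Q,\quad\sum_iq_i=\bar q,$$
*come within $C_*Q^{-D/3}$ of every point of $[\bar q\ell(c_-)+C_*Q,\ \bar q\ell(c_+)-C_*Q]$.*

*Proof.* We may assume $\Delta=\ell(c_+)-\ell(c_-)>0$. The vector with entries $\xi_i=(\ell(c_i)-\ell(c_-))/\Delta$, $1\le i\le D$, has an absolutely continuous law by (6). Write $\|\cdot\|$ for the distance to $\mathbb Z$. In a unit cube, the set where $\max_i\|j\xi_i\|<\varepsilon j^{-2/D}$ has measure at most $(2\varepsilon)^Dj^{-2}$. So almost surely there is $\varepsilon>0$ for which the opposite inequality holds for all $j\ge1$.

Let $q_1,\dots,q_D$ be independent, each equal to $Q$ plus a sum of $D$ independent uniform variables on $\{0,\dots,Q-1\}$. The $j$th Fourier coefficient of $\sum_{i=1}^Dq_i\xi_i$ modulo one has modulus at most
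$$\big(2Q\max_i\|j\xi_i\|\big)^{-D}\le(2\varepsilon Q)^{-D}j^2.$$
The Erdős–Turán inequality [13] with cutoff $J$ bounds the discrepancy by $O(J^{-1}+J^2Q^{-D})$. This is $O(Q^{-D/3})$ for $J=\lceil Q^{D/3}\rceil$.

The sum in the statement equals $\bar q\ell(c_-)+\Delta(q_++\sum_{i=1}^Dq_i\xi_i)$. Choose $q_1,\dots,q_D\in[Q,(D+1)Q]$ to approximate the required value of the bracket modulo one. Then choose $q_+$ to match its integer part, and let $q_-$ be the remainder. For large $C_*$, both $q_\pm$ are at least $Q$. ∎

### D. Multipliers fill every window

Let $\mathcal B$ be a set of at least two loops of length $L$. Consider the averages of $\varphi$ over the first $L$ points of orbits whose codes begin with a word in $\mathcal B$. Let $\underline\chi$ and $\overline\chi$ be their minimum and maximum. Fix loops $c_\pm$ of positive sign that code distinct orbits, and numbers $\eta\in(0,1)$, $\chi'<\chi''$, and $0<a<(1-\eta)L^{-1}\ln\#\mathcal B$.

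**Proposition IV.6.** *Almost surely on the event*
$$(1-\eta)\overline\chi+\eta\frac{\ell(c_-)}{|c_-|}<\chi',\qquad\chi''<(1-\eta)\underline\chi+\eta\frac{\ell(c_+)}{|c_+|},\tag{7}$$
*the following holds for all large $p$. For each admissible sign and each interval $I\subset[p\chi',p\chi'']$ of length $e^{-ap}$, some $\gamma\in\mathcal P_p$ has a multiplier of that sign and $\ell_\gamma\in I$. Its code is a concatenation of loops, among which those from $\mathcal B$ occupy a fraction at least $1-\eta-o(1)$.*

*Proof.* We construct $p^6$ conditionally independent families of orbits, each of which hits $I$ with probability at least $cp^{-4}$.

*Step 1: Constants and a marker.* Choose an integer $R$ with
$$(1-\eta)\frac{R}{R+1}\frac{\ln\#\mathcal B}{L}-\frac1R>a.\tag{8}$$
Put $\kappa=\lceil6\log_2p\rceil$. Choose an integer $\tau\ge3$ with $p^{1-\tau}K^{(R+1)\kappa L}\to0$, and use the level with $p^{-\tau}/2<\delta\le p^{-\tau}$. Put $D=6(\tau r+4)$ and $Q=\lceil\sqrt p\rceil$, so that $Q^{-D/3}=O(\sigma p^{-4})$.

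Choose loops $c_1,\dots,c_D$ of positive sign as in Lemma IV.5. After passing to powers, these and $c_\pm$ have a common length $L'$. Let $\mathcal L$ consist of $\mathcal B$ and all loops of length less than $G+L'$.

Form a loop $\mathsf m$, the *marker*, from $o$ and a very long piece of $y$, using connecting words of bounded length. In a concatenation of loops from $\mathcal L\cup\{\mathsf m\}$, a very long gap between consecutive occurrences of $o$ appears once in each marker and nowhere else. So the word $\mathsf mo$ occurs only where a marker was placed.

Let $X$ be the subshift generated by these concatenations. It does not depend on $p$, and each $\pi_f$ is injective on it. By compactness, sequences in $X$ with different zeroth symbols have uniformly separated images. Put $L_p=|\mathsf m|+(R+1)\kappa L$. Since $\rho K^{L_p}\to0$, for large $p$ and $\xi,\xi'\in X$ we have
$$|\pi_f\xi-\pi_f\xi'|\le2\rho\quad\Longrightarrow\quad\xi,\xi'\text{ agree in their first }L_p\text{ symbols}.\tag{9}$$

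*Step 2: Independent families.* Choose distinct *labels* $l_j\in\mathcal B^\kappa$ for $1\le j\le p^6$. With $s=\lfloor(1-\eta)p/L_p\rfloor$, let $W_j$ be the set of words
$$w=\mathsf ml_jw_1\;\mathsf ml_jw_2\cdots\mathsf ml_jw_s,\qquad w_i\in\mathcal B^{R\kappa}.$$
We have $\#W_j=(\#\mathcal B)^{R\kappa s}$ and $p^s\le e^{p/R}$. Hence (8) gives, for large $p$,
$$\#W_j\,e^{-ap}\ge p^s.\tag{10}$$

Fix an admissible sign, and put $\bar q=\lfloor(p-sL_p-G)/L'\rfloor$. Apply Lemma IV.4 to $wc_-^{\bar q}$. It provides $u\in\mathcal L$ such that
$$w\,u\,c_-^{q_-}c_1^{q_1}\cdots c_D^{q_D}c_+^{q_+}$$
has length $p$ and the prescribed sign whenever $\sum q_i=\bar q$. We consider only vectors $\mathbf q$ with all $q_i\ge Q$, and call the resulting orbit $\gamma(w,\mathbf q)$. Exactly one gap between consecutive markers exceeds $L_p$, so its minimal period is $p$. Its *marked points* are the $s$ points at which a marker starts.

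Let $Y_j$ be the image under $\pi_{f^\circ}$ of the sequences in $X$ that begin with $\mathsf ml_j$. Let $Z_j$ be the set of cells with center within $\rho$ of $Y_j$. By (9), the sets $Z_j$ are disjoint. Also by (9), an orbit coded in $X$ can come within $3\delta$ of a center in $Z_j$ only at the start of a marker with label $l_j$.

Condition further on all coefficients outside $\bigcup_jZ_j$, and call the remaining ones *free*. By Lemma IV.1, the numbers $\ell(c_i)$ are now fixed, and the multipliers in family $j$ depend only on the cells in $Z_j$.

By countability, it suffices to work on the event $\mathcal E$ that (7) holds with a fixed margin and Lemma IV.5 holds with a fixed $C_*$. We may assume that $\mathcal E$ occurs for some value of the free coefficients, since otherwise its conditional probability is zero.

*Step 3: First moment.* Let $I\subset[p\chi',p\chi'']$ have length $e^{-ap}/2$ and center $t$, and fix $w\in W_j$. By Hölder continuity, deleting one copy of $c_i$ from the middle of a run of $q$ copies lowers $\ell$ by $\ell(c_i)+O(e^{-cq})$. Shortening all runs to $Q$ copies gives
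$$\ell_{\gamma(w,\mathbf q)}=E_w+\sum_iq_i\ell(c_i)+O(e^{-cQ}),\tag{11}$$
where $E_w=\ell(wuc_-^Q\cdots c_+^Q)-Q\sum_i\ell(c_i)$.

The number $E_w$ lies between $(1-\eta)p\underline\chi-o(p)$ and $(1-\eta)p\overline\chi+o(p)$. It varies by at most $Cp\sigma$ with the free coefficients. Since $\bar qL'=\eta p+o(p)$, condition (7) places $t-E_w$ in the range of Lemma IV.5 for all values of these coefficients.

Let $I'=[t-\sigma p^{-3},t+\sigma p^{-3}]$, which contains $I$ for large $p$. Cover the range of $E_w$ by a grid of mesh $\sigma p^{-3}/2$, and apply Lemma IV.5 at each grid point. This gives $O(p^4)$ vectors $\mathbf q$ such that, for every value of the free coefficients, at least one of them has $\ell_{\gamma(w,\mathbf q)}\in I'$.

Changing $\mathbf q$ moves each marked point by $O(e^{-cQ})<\delta$. These orbits therefore depend on one common set of $O(p)$ free coefficients. That set supports the vectors $v$ which Lemma IV.1 attaches to their marked points.

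Apply Lemma IV.2 on the cube of these coefficients, with $a_1=\sigma/2$ and $a_2=2p\sigma$. The required margin is at most $Cp^{-2}$, and all $O(p)$ coordinates respect it with probability at least $1/2$. So for one of our vectors $\mathbf q$, the event $\{\ell_{\gamma(w,\mathbf q)}\in I'\}\cap\Omega$ has probability at least $cp^{-4}$. Call this orbit $\gamma_w$. It is determined by the conditioning, and
$$\mathbb P(\ell_{\gamma_w}\in I)\ge\frac{c|I|}{p^2\sigma}.\tag{12}$$

*Step 4: Second moment.* Fix $w\in W_j$, and suppose that all marked points of $\gamma_{w'}^\circ$ lie within $\rho$ of $\gamma_w^\circ$. By (9), each of the $s$ blocks of $w'$ then occurs in the code of $\gamma_w$. There are at most $p^s$ such words $w'\in W_j$. For every other $w'$, apply (5) at a marked point farther than $\rho$ from $\gamma_w^\circ$. This gives
$$\mathbb P(\ell_{\gamma_{w'}}\in I\mid\ell_{\gamma_w}\in I)\le Cp^2|I|/\sigma.$$
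Let $S_j=\#\{w\in W_j:\ell_{\gamma_w}\in I\}$. Using (10), we obtain
$$\mathbb ES_j^2\le\mathbb ES_j\left(p^s+\frac{Cp^2|I|\,\#W_j}{\sigma}\right)\le\mathbb ES_j\,\frac{C'p^2|I|\,\#W_j}{\sigma}.$$
By (12) and the Cauchy–Schwarz inequality, $\mathbb P(S_j>0)\ge cp^{-4}$.

The $S_j$ are conditionally independent. The probability that $\mathcal E$ occurs and no family hits $I$ is therefore at most $e^{-cp^2}$. Sum this over both signs and a grid of $O(pe^{ap})$ intervals of length $e^{-ap}/2$. The Borel–Cantelli lemma completes the proof. ∎

**Theorem IV.7.** *For almost every map, each basic set has the following property. Let $\nu$ be an invariant measure with $\chi_-<\chi(\nu)<\chi_+$, let $\mathcal V$ be a neighborhood of $\nu$, and let $0<a<\operatorname{ent}(\nu)$. Then there is $\zeta>0$ such that, for large $p$ and each admissible sign, every interval of length $e^{-ap}$ within $\zeta p$ of $p\chi(\nu)$ contains $\ell_\gamma$ for some $\gamma\in\mathcal P_p(\mathcal V)$ with a multiplier of that sign.*

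*Proof.* Almost surely, Proposition IV.6 holds for all choices of $\mathcal B,c_\pm$ and rational $\eta,a,\chi',\chi''$. We may increase $a$ to a rational number below $\operatorname{ent}(\nu)$.

Apply (F3) to measures with exponents $\chi_\pm$ and square the resulting loops. This gives $c_\pm$ of positive sign with $\ell(c_-)/|c_-|<\chi(\nu)<\ell(c_+)/|c_+|$. Choose $\eta$ so small that $a<(1-\eta)\operatorname{ent}(\nu)$, and that changing a fraction $2\eta$ of the mass of any measure sufficiently near $\nu$ leaves it in $\mathcal V$.

Now take $\mathcal B$ from (F3), with a growth rate exceeding $a/(1-\eta)$ and a very small convex neighborhood of $\nu$. Then (7) holds for some rational $\chi'<\chi(\nu)<\chi''$, and the orbits of Proposition IV.6 belong to $\mathcal P_p(\mathcal V)$. ∎

By (F2), the conclusion fails for $a>\operatorname{ent}(\nu)$ and small $\mathcal V$, so the exponent is optimal.

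## V. Stalled Control without Tuning

### A. The stalling threshold

Let $\mathcal N_p(\mu)$ be the number of orbits in $\mathcal P_p$ that $\mu$ stabilizes.

**Theorem V.1.** *For almost every map, the following holds for each basic set, all $m,n\ge1$, and all $\chi\in(\chi_-,\chi_+)$. Along every sequence of periods $p\to\infty$ and admissible gains with $|\mu_p|=e^{-p\chi+o(p)}$,*
$$\frac1p\ln\big(1+\mathcal N_p(\mu_p)\big)\longrightarrow\max\Big\{H(\chi)-\frac nm\chi,\ 0\Big\}.$$

*Proof.* By Lemma III.1, we must count orbits of the correct sign with $\ell_\gamma$ in an interval of length $e^{-p\theta\chi+o(p)}$ around $t(\mu_p)=p\chi+o(p)$.

Suppose $\theta\chi<a<H(\chi)$. The interval contains $e^{p(a-\theta\chi)+o(p)}$ disjoint intervals of length $e^{-ap}$. Theorem IV.7, applied to a measure attaining $H(\chi)$, supplies an orbit for each. This proves the lower bound.

For the upper bound, let $a>H(\chi)$ and fix a countable base of the weak* topology. By (F2) and compactness, $\{\nu:\chi(\nu)=\chi\}$ lies in a finite union $\mathcal V$ of members of this base with $\#\mathcal P_p(\mathcal V)\le Ce^{ap}$. All stabilized orbits belong to $\mathcal P_p(\mathcal V)$ for large $p$. Proposition IV.3 holds simultaneously for the countably many such families, and gives $\mathcal N_p(\mu_p)\le e^{o(p)}(1+e^{p(a-\theta\chi)})$. ∎

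**Theorem V.2.** *For almost every map, each basic set, and all $m,n\ge1$:*

1. *If $\alpha<d/(1+d)$, every sufficiently small negative gain $\mu$ stabilizes at least $|\mu|^{-(d-n/m)+o(1)}$ orbits of one period, which depends on $\mu$. The same holds for positive gains if $\Lambda$ has a negative multiplier.*
2. *If $\alpha\ge d/(1+d)$, the set $M_\alpha$ has Lebesgue density zero at the origin. This part holds for every map.*

*In particular, the threshold is $\alpha=1/2$ if $\Lambda$ is an attractor.*

*Proof.* The inequality $\alpha<d/(1+d)$ is equivalent to $\theta<d$. The second part is thus Proposition III.2.

For the first part, concavity of $H$ gives $\chi\in(\chi_-,\chi_+)$ with $H(\chi)/\chi$ arbitrarily close to $d$. Negative gains are admissible for all even multiples of the period of any orbit. Positive gains are admissible for all odd multiples of the period of an orbit with negative multiplier. In either case we can choose $p=t(\mu)/\chi+O(1)$ for which $\mu$ is admissible. Theorem V.1 gives $\mathcal N_p(\mu)=|\mu|^{-(H(\chi)/\chi-\theta)+o(1)}$. ∎

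On an attractor, the natural (SRB) measure has entropy equal to its exponent $\chi_0$. This exponent lies in $(\chi_-,\chi_+)$ by strict convexity of the pressure. So, for almost every map and $n<m$, the Lyapunov exponent and an admissible sign are all one needs to know. The gain $\pm e^{-p\chi_0}$ stabilizes $e^{p\chi_0(1-n/m)+o(p)}$ orbits of the desired period $p$.

The positive half of the threshold does not need uniform hyperbolicity.

**Corollary V.3.** *Let $N=2$. For almost every map $f$, if $f$ is an embedding and has an ergodic measure, compactly supported in $\operatorname{int}B$, whose entropy equals its positive Lyapunov exponent, then for each $\alpha<1/2$ every sufficiently small negative gain stabilizes a periodic orbit.*

*Proof.* The measure is hyperbolic by Ruelle's inequality. Katok's approximation theorem [9, 14] gives basic sets whose topological entropy and unstable exponents are all arbitrarily close to the entropy and exponent of the measure. By (2), their dimensions $d$ approach one. Apply Theorem V.2 to one with $d>\theta$. ∎

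### B. Convergence speed

Let $N=2$, and write $\chi^s(\nu)>0$ for the modulus of the stable exponent. For $\alpha\in[0,1)$, the best asymptotic convergence exponent per evaluation of $f$ is
$$V_p(\alpha,\mu)=-\frac1p\ln\min_{\gamma\in\mathcal P_p}\varrho_\gamma(\alpha,\mu).$$
Define
$$\alpha(\nu)=\frac{\operatorname{ent}(\nu)}{\operatorname{ent}(\nu)+\chi(\nu)+\chi^s(\nu)},\qquad V(\chi)=\max_{\chi(\nu)=\chi}\alpha(\nu)\,\chi^s(\nu).\tag{13}$$
The maximum exists by upper semicontinuity of entropy. It is positive for $\chi\in(\chi_-,\chi_+)$, because $H(\chi)$ is.

**Theorem V.4.** *For almost every planar map, the following holds for each basic set and each $\chi\in(\chi_-,\chi_+)$.*

1. *If $\nu$ attains the maximum in (13), then $\liminf V_p(\alpha(\nu),\mu_p)\ge V(\chi)$ for every sequence of admissible gains with $|\mu_p|=e^{-p\chi+o(p)}$.*
2. *Let $\mu_p$ be admissible with $|\mu_p|$ uniformly distributed on $[e^{-p\chi},2e^{-p\chi}]$. With probability one,*
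$$\sup_\alpha V_p(\alpha,\mu_p)\longrightarrow V(\chi),$$
*and every sequence $\alpha_p$ with $V_p(\alpha_p,\mu_p)\to V(\chi)$ satisfies $\limsup\alpha_p\le1/3$.*

*Proof.* For a measure with $\chi(\nu)=\chi$, put
$$F_\nu(\alpha)=\min\{\alpha\chi^s(\nu),\ (1-\alpha)\operatorname{ent}(\nu)-\alpha\chi\}.$$
Its unique maximum is at $\alpha(\nu)$ and equals $\alpha(\nu)\chi^s(\nu)$.

Let $\nu$ be a maximizer in (13). Theorem IV.7 gives orbits $\gamma_p$ with $\nu_{\gamma_p}\to\nu$ and
$$|1+\mu_p(\lambda_{\gamma_p}-1)|\le e^{-p\operatorname{ent}(\nu)+o(p)}.$$
Their stable eigenvalues have modulus $e^{-p\chi^s(\nu)+o(p)}$. By (1), $\liminf V_p(\alpha,\mu_p)\ge F_\nu(\alpha)$ for each $\alpha$. This proves the first part, and shows that rational $\alpha$ come arbitrarily close.

For the second part, let $\varepsilon\le1/2$. A given orbit satisfies $|1+\mu_p(\lambda_\gamma-1)|\le\varepsilon$ with probability at most $C\varepsilon$. For each $\mathcal V$ in a countable base, apply the Borel–Cantelli lemma with $\varepsilon=p^{-2}/\#\mathcal P_p(\mathcal V)$. By (F2), with probability one, every sequence or subsequence of orbits with $\nu_{\gamma_p}\to\nu$ satisfies
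$$|1+\mu_p(\lambda_{\gamma_p}-1)|\ge e^{-p\operatorname{ent}(\nu)-o(p)}.\tag{14}$$

Suppose that $V_p(\alpha_p,\mu_p)\to V_*>0$ along a subsequence, and let $\gamma_p$ attain the minimum defining $V_p$. We may assume $\alpha_p\to\alpha$ and $\nu_{\gamma_p}\to\nu$. The unstable term in (1) tends to zero, which forces $\mu_p\lambda_{\gamma_p}\to-1$ and hence $\chi(\nu)=\chi$. Now (1) and (14) give
$$V_*\le F_\nu(\alpha)\le\alpha(\nu)\chi^s(\nu)\le V(\chi).$$
Together with the first part, this proves the limit. If $V_*=V(\chi)$, then $\alpha=\alpha(\nu)$. Ruelle's inequality for $f$ and $f^{-1}$ gives $\operatorname{ent}(\nu)\le\min\{\chi(\nu),\chi^s(\nu)\}$, so $\alpha(\nu)\le1/3$. ∎

For comparison, the exactly tuned gain $\mu=1/(1-\lambda_\gamma)$ yields an exponent approaching $\chi^s(\nu_\gamma)$ as $\alpha\to1$. A random gain still yields a positive exponent that does not decay with the period. However, $V(\chi)<H(\chi)$ no matter how strong the dissipation is.

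### C. Relation to earlier results

The control scheme, the stability function (1), and the narrowing of the windows come from Refs. [4, 5]. The simulations of Ref. [5] use $\alpha=1/3$, which is the upper bound in Theorem V.4. The choice $m=n=1$, which Ref. [5] traces to earlier work on fixed points such as [15], lies exactly at the threshold for attractors, on its failing side.

Dmitrishin, Iacob, and Stokolos [16] noted that a dyadic grid of gains suffices for the related map $f\circ g_{\mu,p}$ when the multiplier lies in $(-2^p,-1)$. Their stability condition corresponds to $\alpha=1/(p+1)$, for which a single window is already wide. At fixed $\alpha$, exponentially many orbits must share the work.

Petkov and Stoyanov [6] obtained precise asymptotics for Birkhoff sums over periodic orbits in intervals of length $e^{-ap}$. They assume Dolgopyat-type estimates, and $a$ must be less than a third of the contraction exponent in those estimates. Theorem IV.7 and Proposition IV.3 give only the exponential order, and only for almost every map. In return they reach the entropy, which is what a sharp threshold requires. Work on gaps in length spectra [17–19] mainly addresses the opposite question of how close two lengths can be.

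Several ingredients have precedents. Kaloshin and Hunt [20] perturb along periodic orbits to prove prevalent properties. Gossart [21] uses a random smooth function to decorrelate Birkhoff sums. Diophantine conditions on a few periodic orbits appear in Dolgopyat's work on rapid mixing [22], and the second moment step resembles the analysis of random number partitioning [23].

## VI. Discussion

Stalling narrows each stability window at a rate set by the Lyapunov exponent, while chaos supplies windows at a rate set by the entropy. For typical basic sets, the balance of the two is decided by the unstable dimension. On attractors the two rates coincide, which explains why the threshold $1/2$ does not depend on the map.

Three limitations remain. The results are asymptotic and concern almost every map, so they do not certify a particular map at a particular period. They say nothing about the size of the basins of the stabilized orbits. Finally, for nonuniformly hyperbolic planar attractors we have proved success below $1/2$, but not failure above it.

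## References

1. E. Ott, C. Grebogi, and J. A. Yorke, Phys. Rev. Lett. **64**, 1196 (1990).
2. M. de Sousa Vieira and A. J. Lichtenberg, Phys. Rev. E **54**, 1200 (1996).
3. B. T. Polyak, Autom. Remote Control **66**, 1791 (2005).
4. C. Bick, C. Kolodziejski, and M. Timme, "Stalling chaos control accelerates convergence," New J. Phys. **15**, 063038 (2013).
5. C. Bick, C. Kolodziejski, and M. Timme, "Controlling chaos faster," Chaos **24**, 033138 (2014); arXiv:1402.4763.
6. V. Petkov and L. Stoyanov, "Distribution of periods of closed trajectories in exponentially shrinking intervals," Commun. Math. Phys. **310**, 675 (2012).
7. H. McCluskey and A. Manning, Ergodic Theory Dynam. Systems **3**, 251 (1983); Ya. Pesin, *Dimension Theory in Dynamical Systems* (University of Chicago Press, 1997).
8. R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms* (Springer, 1975).
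9. A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, with a supplement by A. Katok and L. Mendoza (Cambridge University Press, 1995).
10. Y. Kifer, Commun. Math. Phys. **162**, 33 (1994).
11. A. Eizenberg, Y. Kifer, and B. Weiss, Commun. Math. Phys. **164**, 433 (1994).
12. B. R. Hunt, T. Sauer, and J. A. Yorke, Bull. Amer. Math. Soc. **27**, 217 (1992).
13. L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences* (Wiley, 1974).
14. A. Avila, S. Crovisier, and A. Wilkinson, "$C^1$ density of stable ergodicity," Adv. Math. **379**, 107496 (2021).
15. H. G. Schuster and M. B. Stemmler, Phys. Rev. E **56**, 6410 (1997).
16. D. Dmitrishin, I. E. Iacob, and A. Stokolos, "Average predictive control for nonlinear discrete dynamical systems," arXiv:1906.02925.
17. D. Dolgopyat and D. Jakobson, "On small gaps in the length spectrum," J. Mod. Dyn. **10**, 339 (2016).
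18. E. Schenck, "Exponential gaps in the length spectrum," arXiv:1806.06764.
19. K. Drach and V. Kaloshin, "Prevalence of sparsity for negatively curved metrics," arXiv:2610.12351.
20. V. Kaloshin and B. Hunt, "A stretched exponential bound on the rate of growth of the number of periodic points for prevalent diffeomorphisms," arXiv:math/0012224.
21. L. Gossart, "Flat traces for a random partially expanding map," arXiv:1902.00270.
22. D. Dolgopyat, "Prevalence of rapid mixing in hyperbolic flows," Ergodic Theory Dynam. Systems **18**, 1097 (1998).
23. N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko, J. Appl. Probab. **23**, 626 (1986).
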